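# MNL-Bandits under Inventory and Limited Switches: Optimal Regret Independent of the Number of Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer must often learn customers' preferences while selling from a fixed stock and rarely changing the display. We study this problem under the Multinomial Logit (MNL) model with $N$ products, $K$ resources, $T$ periods and at most $L$ assortment switches, where any subset of products may be offered. The best existing regret bounds are $\tilde O(\sqrt{NT})$, and the existing limited-switch policy needs more than $N+K$ switches. We show that neither dependence on the size of the problem is necessary.

For inventories proportional to $T$, the minimax regret without a switch limit is $\Theta(\sqrt{T\log K})$. The upper bound holds for every $N$ and arbitrary preference weights. When the total preference weight is bounded, the minimax regret in large networks is $(\sqrt T+T2^{-L})\,T^{o(1)}$. Hence $\frac12\log_2T$ switches is the sharp threshold for square-root regret. When the weights are unrestricted, the minimax regret in large networks is $T/\sqrt{L+1}$, up to a factor $O(\sqrt{\log K})$. All three lower bounds hold even if the preferences are known.

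## 1 Introduction

In dynamic assortment selection, a retailer chooses which products to show to each customer and learns from the resulting purchases. Two constraints are common. Products consume resources that cannot be replenished, and the assortment can be changed only a limited number of times.

Zhang, Yang, Wu and Zhang (2022) combined these constraints under the MNL model. They state a regret bound of $\tilde O(T^{1-\alpha/2})$ for $O(T^\alpha)$ switches. The bound hides polynomial factors in $N$ and in the range of the preference weights, and their policy requires $L\ge N+K+1$. Even with unlimited switches, the known bounds say nothing once there are as many products as customers.

Both limitations look natural. There are $N$ unknown weights, and an optimal fluid solution may have to mix $K+1$ assortments. In this paper we avoid both. We give a policy whose regret does not depend on $N$ or on the range of the weights. We give a second policy whose number of switches depends on neither $N$ nor $K$. We then prove matching lower bounds.

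### 1.1 Literature Review

**Offline assortment optimization.** An optimal MNL assortment consists of the products whose margin exceeds a threshold (Talluri & van Ryzin, 2004; Liu & van Ryzin, 2008). The fluid problem also has a formulation with one variable per product (Gallego, Ratliff & Shebalov, 2015). Lemmas 1 and 4 below are versions of these facts.

**Online assortment optimization.** Without inventory, the optimal regret is $\tilde\Theta(\sqrt{NT})$ under a cardinality constraint (Agrawal et al., 2019; Chen & Wang, 2018). If every subset may be offered, it is $\Theta(\sqrt T)$ (Chen, Wang & Zhou, 2018; Peeters & den Boer, 2022). The last two papers search for a single revenue threshold and are the closest precedents for our first policy.

With inventory, Cheung and Simchi-Levi (2017) obtained regret $\sqrt T$ times polynomial factors. Miao, Wang and Zhang (2021) and Aznag, Goyal and Perivier (2021) reduced the leading term to $\tilde O(\sqrt{NT})$. These three papers also allow cardinality constraints. Like Zhang et al. (2022), we do not, since a dependence on $N$ would then be unavoidable.

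**Budgeted bandits.** We take from Badanidiyuru, Kleinberg and Slivkins (2013) the ideas of treating time as a resource and pricing resources by exponential weights. Our second policy uses inverse gap weighting (Abe & Long, 1999). Its analysis bounds the variance of an estimate by the suboptimality of the decision being estimated, as in Agarwal et al. (2014) and Agrawal, Devanur and Li (2016).

**Limited switches.** Dong et al. (2020) showed that $\Theta(N\log\log T)$ switches are necessary and sufficient for near-optimal regret with a cardinality constraint and no inventory. Simchi-Levi, Xu and Zhao (2019) found the optimal regret exponent for bandits with knapsacks when the numbers of arms and resources are fixed. Their policy needs more switches than there are arms, and here there are $2^N$ arms. Our schedule of $\log\log T$ epochs follows Cesa-Bianchi, Dekel and Shamir (2013).

### 1.2 Our contributions

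- We give a bid-price policy that never estimates the weights. With unlimited switches, its regret is $O\big(\mathrm{OPT}\sqrt{\log(K+1)/B}+\sqrt T\big)$, where $B$ is the smallest inventory (Theorem 1).
- The same policy has regret $O\big(T\sqrt{\log(K+1)/(L+1)}\big)$ for every $L<T$ when $B=\Theta(T)$. This is the rate stated by Zhang et al. (2022), with no dependence on $N$ or on the weights.
- For bounded total weight, we give a policy with regret $\tilde O(\sqrt T)$ that makes at most $(\frac12+\delta)\log_2T$ switches, for any fixed $\delta>0$ (Theorem 2). This count does not depend on $N$ or $K$.
- We prove three lower bounds (Theorem 3), which yield the minimax rates in the abstract (Corollary 1).

## 2 Problem Formulation

There are products $\mathcal N=\{1,\dots,N\}$ and resources $k=1,\dots,K$, with $K\ge1$. Resource $k$ has initial inventory $Tc(k)>0$. Selling product $i$ earns $r(i)\in[0,1]$ and consumes $a(i,k)\in[0,1]$ units of resource $k$. Index $0$ denotes no purchase, with $r(0)=a(0,k)=0$. These data are known.

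In period $t$ the retailer offers $S_t\subseteq\mathcal N$. The customer chooses $I_t=i\in S_t\cup\{0\}$ with probability $\varphi(i,S_t)$, where
$$\varphi(i,S)=\frac{v_i}{1+v(S)},\qquad v(S)=\sum_{j\in S}v_j,\qquad v_0=1 .$$
The weights $v_1,\dots,v_N>0$ are unknown. We write $V=v(\mathcal N)$, and $\mathbb E_S$ for expectation under $I\sim\varphi(\cdot,S)$. The season ends after period $T$, or at the first request that the remaining stock cannot fill. That request earns nothing.

**Limited switches.** A policy may be randomized. On every sample path it must have $S_t\ne S_{t+1}$ for at most $L$ values of $t$.

**Loads.** For $i\in\mathcal N\cup\{0\}$, define the load vector $g(i)\in\mathbb R^{K+1}$ by $g_0(i)=1$ and $g_k(i)=a(i,k)/c(k)$. Thus time is resource $0$, and every resource can carry a total load of $T$. Let
$$c=\min\{1,c(1),\dots,c(K)\},\qquad B=cT .$$
All loads lie in $[0,1/c]$.

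**Regret minimization.** The fluid revenue per period is
$$\gamma=\max_y\Big\{\sum_Sy(S)\,\mathbb E_Sr(I)\ :\ \sum_Sy(S)\,\mathbb E_Sg_k(I)\le1\text{ for all }k\Big\}\in[0,1],\tag{1}$$
where $y$ ranges over distributions on assortments. No policy earns more than $\mathrm{OPT}=T\gamma$ in expectation (Badanidiyuru et al., 2013). The regret is $\mathrm{Reg}=\mathrm{OPT}-\mathbb E[\text{revenue}]$. Throughout, $C$ denotes an absolute constant and $\log$ is the natural logarithm.

## 3 Two Policies

### 3.1 Bid-price policy

The first policy keeps a probability vector $w$ on the resources $\{0,\dots,K\}$ and a revenue target $u=F/\Lambda$. It offers the products with $r(i)>u\,w\cdot g(i)$. Here $\Lambda$ is the weighted load used so far. The numerator $F$ is the revenue earned so far, with a small boost each time it doubles. The boosts are sized like the confidence bonuses of Audibert and Bubeck (2009).

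Set
$$b=\Big\lceil\frac T{L+1}\Big\rceil,\quad n=\frac Tb,\quad \epsilon=\sqrt{\frac{b\log(K+1)}B},\quad \psi(z)=\sqrt{z\log\Big(e+\frac nz\Big)},\quad \alpha(z)=\frac{22\,\psi(z)}z .$$
The function $\psi$ increases, and $\alpha$ decreases from $\infty$ to $0$. Define $z_0$ by $\alpha(z_0)=1/2$, and let $z_j=2^jz_0$.

> **Algorithm 1 (Bid-price policy).** Start with $F=z_0$, $\Lambda=0$, $G=0\in\mathbb R^{K+1}$ and level $j=0$. In each epoch $\ell=1,2,\dots$:
>
> 1. Set $w_k\propto\exp(\epsilon c\,G_k)$ for $k=0,\dots,K$.
> 2. Offer $\{i:\Lambda\,r(i)>F\,w\cdot g(i)\}$ for $b$ periods, or until period $T$.
> 3. Let $\rho_\ell=b^{-1}\sum_t r(I_t)$ and $\bar g_\ell=b^{-1}\sum_t g(I_t)$, summing over the epoch. Let $\lambda_\ell=w\cdot\bar g_\ell$.
> 4. Add $\rho_\ell$ to $F$, add $\bar g_\ell$ to $G$, and add $\lambda_\ell$ to $\Lambda$.
> 5. If $F\ge z_{j+1}$, multiply $F$ by $e^{\alpha(z_j)}$ and then increase $j$ by one.

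**Theorem 1 (Arbitrary weights).** *For every instance and every $L\ge0$, Algorithm 1 makes at most $L$ switches and satisfies*
$$\mathrm{Reg}\le2\,\mathrm{OPT}\sqrt{\frac{b\log(K+1)}B}+C\sqrt{b\,\mathrm{OPT}\,\log\Big(e+\frac T{\mathrm{OPT}}\Big)} .$$
*In particular, $\mathrm{Reg}=O\big(\sqrt{bT\log(K+1)/c}\,\big)$.*

Without a switch limit we have $b=1$. Choosing an assortment takes $O(NK)$ arithmetic operations, and no linear program is solved.

### 3.2 Binary-expansion policy

The second policy is given a bound $\bar V\ge V$. Let $M=(1+\bar V)/c$. For example, $\bar V=1$ is valid if at most half of the customers would buy when shown the whole catalog.

A *cycle* offers one assortment until the first no-purchase, a device due to Agrawal et al. (2019). A cycle sells $v_i$ units of each offered product $i$ on average. Suppose each product $i$ is offered with probability $x_i$. The expected revenue and load of the cycle are then
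$$R(x)=\sum_{i\in\mathcal N}v_ix_i\,r(i),\qquad A(x)=g(0)+\sum_{i\in\mathcal N}v_ix_i\,g(i).$$

These expressions depend only on the marginals $x\in[0,1]^N$. We can therefore implement $x$ one binary digit at a time. For a fraction $2^{-s}$ of the cycles, offer the products whose $s$-th digit is $1$. With $h$ assortments this gives accuracy $2^{-h}$, whatever $N$ and $K$ are.

It remains to learn a good $x$ with far fewer switches than this. The policy explores with coarsely rounded marginals and repays all rounding errors in one final phase.

Fix a base $\beta\ge2$ and an integer $0\le h\le\log_2T$. For $T\ge4$, set
$$J=\lceil\log_2\log_2T\rceil,\quad \Gamma=\log(20KT^3),\quad \mu_*=\sqrt{\frac{64000\,\beta\,\Gamma JM^3}T},\quad Q=MT\mu_*,$$
$$\mu_j=\mu_*^{\,1-2^{1-j}},\qquad n_j=\Big\lceil\frac{2000\,\beta\,\Gamma M^2}{\mu_{j+1}^2}\Big\rceil .$$
If $Q>T/20$, Theorem 2 below is trivial and the policy offers nothing. Assume from now on that $Q\le T/20$.

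The *rounding* $q$ of $p\in(0,1]^N$ is defined as follows. If $p_i\ge1/2$, then $q_i=1$. Otherwise $q_i$ is the largest integer power of $1/\beta$ not exceeding $p_i$. Hence
$$q\ge p/\beta,\qquad 2p-q\in[0,1]^N.\tag{2}$$

> **Algorithm 2 (Binary-expansion policy).** Let $p^1\in\mathbb R^N$ and $\tilde A^1\in\mathbb R^{K+1}$ be all-ones vectors.
>
> 1. For each epoch $j=1,\dots,J$:
>    - Let $q^j$ be the rounding of $p^j$. For $e=1,\dots,n_j$, draw $U_e$ uniformly from $(0,1)$, independently, and set $S_e=\{i:q^j_i\ge U_e\}$.
>    - Run one cycle of each $S_e$, keeping equal assortments adjacent in time. Let $D_{e,i}$ be the sales of $i\in S_e$ in cycle $e$.
>    - Compute $(p^{j+1},\tilde A^{j+1})$ by Replay$(j)$.
> 2. Put $\nu_j=2n_j$ for $j\le J$. Let $\nu_{J+1}$ be the largest nonnegative integer with $\|\sum_{j\le J+1}\nu_j\tilde A^j\|_\infty\le T-10Q$, or $0$ if there is none. Set
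> $$n^\circ=\nu_{J+1}+\sum_{j\le J}n_j,\qquad x^\circ=\frac1{n^\circ}\Big(\nu_{J+1}\,p^{J+1}+\sum_{j\le J}n_j(2p^j-q^j)\Big).$$
> 3. Write each $x_i^\circ$ in binary, with $1=0.111\ldots$. For $s=1,\dots,h$, offer the products whose $s$-th digit is $1$ for $\lfloor2^{-s}n^\circ\rfloor$ cycles. Afterwards offer nothing.

Sampling assortments and then grouping equal ones is borrowed from Zhang et al. (2022). The procedure Replay runs a smoothed bid-price policy on the recorded data, so it makes no switches.

> **Replay$(j)$.** Let $\mu=\mu_{j+1}$, $q=q^j$ and $\eta=\mu/(1000\beta M^3)$. For each target $u\in\{0,1/T,\dots,1\}$, compute for $e=1,\dots,n_j$:
> $$w_{e,k}\propto\exp\Big(\eta\sum_{e'<e}\hat A_{e',k}\Big),\qquad x_{e,i}=\frac{\mu}{\max\{\mu,\ u\,w_e\cdot g(i)-r(i)\}},$$
> $$\hat R_e=\sum_{i\in S_e}\frac{D_{e,i}\,x_{e,i}}{q_i}\,r(i),\qquad \hat A_e=g(0)+\sum_{i\in S_e}\frac{D_{e,i}\,x_{e,i}}{q_i}\,g(i).$$
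> Let $\bar x,\tilde R,\tilde A$ be the averages of $x_e,\hat R_e,\hat A_e$. Accept $u$ if $u\|\tilde A\|_\infty-\tilde R\le9M\mu$. Return $(\bar x,\tilde A)$ for the largest accepted $u$. The target $u=0$ is always accepted.

**Theorem 2 (Logarithmically many switches).** *If $V\le\bar V$, Algorithm 2 makes at most $h+J(2+\frac12\log_\beta T)$ switches and satisfies*
$$\mathrm{Reg}\le CM^{5/2}\sqrt{\beta\,J\,T\log(KT)}+MT2^{-h}.$$

The algorithm runs in time polynomial in $N$, $K$ and $T$. For fixed $\delta\in(0,1)$, take $\beta=(\log_2T)^{1/\delta}$ and $h=\lceil\frac12\log_2T\rceil$. For large $T$, the policy then makes at most $(\frac12+\delta)\log_2T$ switches and has regret $\tilde O(M^{5/2}\sqrt T)$.

## 4 Regret Analysis

This section states the main steps. The proofs are in Appendix B.

**The bid-price policy.** A target that is not too high is met in expectation, whatever the weights are.

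**Lemma 1 (Safe targets).** *Let $w$ be a probability vector, let $0\le u\le\gamma$, and let $S=\{i:r(i)>u\,w\cdot g(i)\}$. Then $\mathbb E_S[r(I)-u\,w\cdot g(I)]\ge0$.*

Let $F_\ell$, $\Lambda_\ell$ and $j(\ell)$ be the values of $F$, $\Lambda$ and $j$ at the start of epoch $\ell$. Let $\tau$ be the epoch in which the season ends. For the analysis, we complete epoch $\tau$ as if stock were unlimited. Exponential weights ensure that nearly all of the weighted budget has been used by then.

**Lemma 2 (Use of the budget).** *If $\epsilon\le1$, then $\Lambda_{\tau+1}\ge(1-2\epsilon)n$ on every sample path.*

The key step is that the target cannot finish much below $\gamma$. We need no estimate of the revenue earned while the target is above $\gamma$. After the last such epoch, Lemma 1 applies, and the boost at each level absorbs the noise of that level.

**Lemma 3 (The final target).** *There are random variables $\Xi_j\ge0$ with $\mathbb E\,\Xi_j\le60\sqrt{z_j}/n$ such that*
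$$\frac{F_{\tau+1}}{\Lambda_{\tau+1}}\ge\gamma\exp\Big(-\alpha(z_{j(\tau)})-\sum_{j\le j(\tau)}\Xi_j\Big).$$

Theorem 1 follows by multiplying these two bounds and subtracting the boosts.

**The binary-expansion policy.** For $x\in[0,1]^N$ and $p\in(0,1]^N$, define
$$m(x)=\|A(x)\|_\infty\in[1,M],\qquad \mathrm{gap}(x)=\gamma\,m(x)-R(x),\qquad \chi(x,p)=\sum_{i\in\mathcal N}\frac{v_ix_i}{p_i}.$$
The quantity $\chi(x,p)$ controls the variance of evaluating $x$ from data collected under $p$.

**Lemma 4 (Fluid problem in cycles).** *We have $\mathrm{gap}(x)\ge0$ for all $x$, and $\mathrm{gap}(x^*)=0$ for some $x^*$.*

Call a pair $(p,\tilde A)$ *$\mu$-good* if
$$\mathrm{gap}(p)\le16M\mu,\qquad \|\tilde A-A(p)\|_\infty\le3M\mu,\qquad \chi(x,p)\le23M^2+\frac{\mathrm{gap}(x)}\mu\ \text{ for all }x .$$
Such a $p$ is nearly optimal, and it also explores every other nearly optimal $x$. We analyze the *unstopped run* of Algorithm 2, which ignores the horizon and the stock. It agrees with the real run until the season ends.

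**Lemma 5 (One epoch).** *In the unstopped run, condition on a history for which $(p^j,\tilde A^j)$ is $\mu_j$-good. Then $(p^{j+1},\tilde A^{j+1})$ is $\mu_{j+1}$-good with probability at least $1-(T+1)(3K+5)e^{-\Gamma}$.*

The proof takes no union bound over products or assortments, which is why $N$ does not appear. Theorem 2 follows by iterating Lemma 5 and accounting for the final phase.

## 5 Lower Bounds

**Theorem 3 (Lower bounds).** *In each case below there is an instance on which the bound holds for every policy with at most $L$ switches, even one that knows $v$.*

**(a)** *Let $1\le d\le B\le T/4$ with $d$ an integer, and let $L$ be arbitrary. The instance has $K=2^d$, $V\le1$, all inventories equal to $B$, and $\mathrm{OPT}=2B$. The bound is*
$$\mathrm{Reg}\ge\frac{\mathrm{OPT}}{12}\sqrt{\frac{\log_2K}B}.$$

**(b)** *The instance has $K\le8(L+1)$ and $c=1/2$. The bound is $\mathrm{Reg}\ge T/(4\sqrt{L+1})$.*

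**(c)** *The instance has $N=K=(L+1)(L+2)$, $V=1$ and $c\ge1/8$. The bound is*
$$\mathrm{Reg}\ge\frac{T\,2^{-L}}{64(L+2)^5}-\sqrt T .$$

The proofs are in Appendix C. Define the minimax regret by
$$\mathcal R(T,K,L,\bar V)=\sup_{N,\,r,\,a,\ c(\cdot)\ge1/8}\ \ \inf_{\text{policies}}\ \ \sup_{v:\,V\le\bar V}\mathrm{Reg},$$
where the policies make at most $L$ switches.

**Corollary 1 (Minimax regret).**

1. *If $L\ge T-1$, $2\le K\le2^{T/4}$ and $1\le\bar V\le\infty$, then $\mathcal R=\Theta(\sqrt{T\log K})$, with absolute constants.*
2. *If $\bar V=\infty$, $L<T$ and $K\ge8(L+1)$, then $\frac14T/\sqrt{L+1}\le\mathcal R\le CT\sqrt{(\log K)/(L+1)}$.*
3. *If $\bar V\in[1,\infty)$ is fixed and $(2+\log_2T)^2\le K\le T$, then $\mathcal R=(\sqrt T+T2^{-L})\,T^{o(1)}$, uniformly in $K$ and $L$.*

## 6 Conclusion

When any subset of products may be offered, the worst-case regret of the MNL-bandit with inventory does not grow with the number of products. In the three regimes of Corollary 1, the minimax rate against the fluid benchmark is the same whether or not the preferences are known. With bounded total weight, each switch halves the regret, up to an overall factor $T^{o(1)}$, until the regret reaches $\sqrt T$.

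Theorem 3(b) shows that Theorem 2 must depend on the weights in some way. We do not know whether the polynomial dependence on $\bar V$ can be made logarithmic. We have not optimized the constants or tested the policies numerically.

## Appendix A: Some Useful Facts

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.

**Lemma 6 (Interval sums).** *Let $(\xi_\ell,\rho_\ell)\in[0,1]^2$ be a finite adapted sequence. Suppose $\mathbb E_{\ell-1}\xi_\ell\le\mathbb E_{\ell-1}\rho_\ell$ for every $\ell$, and $\sum_\ell\rho_\ell\le s$ always. Let $W$ be the largest sum of $\xi_\ell-\rho_\ell$ over an interval of indices, possibly empty. Then for $y>0$,*
$$\mathbb P\big(W>8\sqrt{y(s+y)}\big)\le3e^{-y}.$$

*Proof.* Let $\bar\rho_\ell=\mathbb E_{\ell-1}\rho_\ell$. Since $\mathbb E_{\ell-1}e^{-\rho_\ell}\le e^{-\bar\rho_\ell/2}$, we have $\sum\bar\rho_\ell\le2(s+y)$ except with probability $e^{-y}$.

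Let $Y_\ell=\xi_\ell-\rho_\ell$, so that $|Y_\ell|\le1$ and $Y_\ell^2\le\xi_\ell+\rho_\ell$. For $|\theta|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E_{\ell-1}\exp\big(\theta(Y_\ell-\mathbb E_{\ell-1}Y_\ell)\big)\le\exp(2\theta^2\bar\rho_\ell).$$
Apply Ville's inequality with $\theta=\pm\frac12\sqrt{y/(s+y)}$. Outside a further event of probability $2e^{-y}$, every centered partial sum has absolute value at most
$$y/|\theta|+4|\theta|(s+y)=4\sqrt{y(s+y)}.$$
Since $\mathbb E_{\ell-1}Y_\ell\le0$, each interval sum is at most a difference of two centered partial sums. ∎

**The tape coupling.** A *tape* is an i.i.d. sequence with law $\varphi(\cdot,\mathcal N)$. Its next entry in $S\cup\{0\}$ has law $\varphi(\cdot,S)$. Choices can therefore be generated by reading a tape and skipping the products not on offer.

Let $D_i$ count the entries equal to $i$ before the first $0$. A cycle of $S$ sells $D_i$ units of each $i\in S$. The variable $Z=1+\sum_iD_i$ is geometric with mean $1+V$, and $\mathbb E[D_i\mid Z]=(Z-1)v_i/V$. In particular $\mathbb ED_i=v_i$.

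In the unstopped run of Algorithm 2, we give each cycle its own tape. Given the earlier epochs, the pairs $(S_e,D_e)$ of an epoch are then i.i.d. in the order in which they were sampled. The order in which they were run does not matter.

**Lemma 7 (Moments of a cycle).** *Let $S$ be a random assortment independent of $D$, with marginals $q_i$. Let $Y=f_0+\sum_{i\in S}f_iD_i$, where $f_0\in[0,1]$, $f_i\in[0,\bar f]$ and $\bar f\ge1$. If $|\theta|\bar f(1+V)\le1/4$, then*
$$\mathbb Ee^{\theta Y}\le1+\theta\,\mathbb EY+18\,\theta^2(1+V)\Big(1+\sum_{i\in\mathcal N}v_iq_if_i^2\Big).$$

*Proof.* We have $Y\le\bar fZ$. By Cauchy–Schwarz, $Y^2\le Z(1+\sum_{i\in S}f_i^2D_i)$.

Put $\pi=V/(1+V)$ and $t=e^{1/(4(1+V))}$. Then $e^{|\theta|Y}\le t^Z$, $t\le3/2$ and $1-\pi t\ge1/(2(1+V))$. Summing the geometric series gives
$$\mathbb E[Zt^Z]=\frac{(1-\pi)t}{(1-\pi t)^2}\le6(1+V),\qquad \mathbb E[Z(Z-1)t^Z]=\frac{2(1-\pi)\pi t^2}{(1-\pi t)^3}\le36V(1+V).$$
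Hence $\mathbb E[Y^2e^{|\theta|Y}]\le36(1+V)(1+\sum_iv_iq_if_i^2)$. The claim follows from $e^x\le1+x+\frac12x^2e^{|x|}$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Let $d_i=r(i)-u\,w\cdot g(i)$ for $i\in\mathcal N\cup\{0\}$. An optimal $y$ in (1) satisfies
$$\sum_{S'}y(S')\,\mathbb E_{S'}d_I\ge\gamma-u\ge0 .$$
So some $S'$ has $d_0+\sum_{i\in S'}v_id_i\ge0$. The set $S=\{i\in\mathcal N:d_i>0\}$ maximizes this expression, so it is nonnegative at $S$ as well. Dividing by $1+v(S)$ gives $\mathbb E_Sd_I\ge0$. ∎

### B.2 Proof of Lemma 2

Let $\Phi=\sum_k\exp(\epsilon cG_k)$, which starts at $K+1$. The coordinates of $c\,\bar g_\ell$ lie in $[0,1]$. Hence epoch $\ell$ multiplies $\Phi$ by at most $1+(e^\epsilon-1)c\lambda_\ell$.

After epoch $\tau$ some resource, possibly time, has $G_k\ge n$. Therefore
$$\epsilon cn\le\log(K+1)+(e^\epsilon-1)\,c\,\Lambda_{\tau+1}.$$
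Now $\log(K+1)=\epsilon^2cn$ and $e^\epsilon-1\le\epsilon(1+\epsilon)$. So $\Lambda_{\tau+1}\ge n(1-\epsilon)/(1+\epsilon)\ge(1-2\epsilon)n$. ∎

### B.3 Proof of Lemma 3

We may assume $\gamma>0$. Since $z_0\ge44^2$ and $\alpha(z_j)\le1/2$, induction on the epochs gives three facts.

- Each epoch at level $j$ starts with $z_j\le F<2z_j$ and ends with $F<4z_j$.
- The revenues $\rho_\ell$ of the epochs at level $j$ sum to at most $z_j+1\le2z_j$.
- The boost that closes level $j$ adds at most $2\alpha(z_j)\cdot3z_j=132\,\psi(z_j)$ to $F$.

**Safe epochs.** Let $u_\ell=F_\ell/\Lambda_\ell$, with $u_1=\infty$. Call epoch $\ell$ *safe* if $u_\ell\le\gamma$. Every possible choice $I$ in epoch $\ell$ satisfies
$$\min\{u_\ell,\gamma\}\;w\cdot g(I)\le1.\tag{3}$$
For an offered product this follows from $u_\ell\,w\cdot g(I)<r(I)$. For $I=0$ it follows from $w\cdot g(0)\le1$ and $\gamma\le1$.

Set $\xi_\ell=u_\ell\lambda_\ell$ in safe epochs, and $\xi_\ell=\rho_\ell$ otherwise. By (3), $\xi_\ell\in[0,1]$. By Lemma 1, $\mathbb E_{\ell-1}\xi_\ell\le\mathbb E_{\ell-1}\rho_\ell$.

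**The noise of one level.** Fix $j$. Multiply $(\xi_\ell,\rho_\ell)$ by the predictable factor $(z_j/F_\ell)\,\mathbf 1\{\ell\le\tau,\ j(\ell)=j\}$, which lies in $[0,1]$. Let $W_j$ be the variable of Lemma 6 for this sequence, with $s=2z_j$. Define
$$\Xi_j=\Big(\frac{W_j+2}{z_j}-\alpha(z_j)\Big)_+ .$$

Let $l_j=\log(e+n/z_j)$. From $\alpha(z_j)\le1/2$ we get $l_j\le z_j$, and so $1\le l_j\le\psi(z_j)$. For $y=l_j+x$ with $x\ge0$,
$$8\sqrt{y(2z_j+y)}+2\le12\sqrt{z_jy}+8y+2\le22\,\psi(z_j)+12\sqrt{z_jx}+8x .$$
Lemma 6 therefore gives
$$\mathbb P\big(z_j\Xi_j>12\sqrt{z_jx}+8x\big)\le3e^{-l_j}e^{-x}\le3(z_j/n)\,e^{-x}.$$
Integrating, $\mathbb E[z_j\Xi_j]\le3(z_j/n)(12\sqrt{z_j}+8)$. Hence $\mathbb E\,\Xi_j\le60\sqrt{z_j}/n$.

**After the last unsafe epoch.** Epoch 1 is unsafe, so there is a last unsafe epoch $\sigma\le\tau$. Write $F_{\ell+1}=e^{\kappa_\ell}(F_\ell+\rho_\ell)$. Here $\kappa_\ell=\alpha(z_j)$ if epoch $\ell$ closes level $j$, and $\kappa_\ell=0$ otherwise.

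By (3), $\gamma\Lambda_{\sigma+1}=\gamma\Lambda_\sigma+\gamma\lambda_\sigma\le F_\sigma+1$. Thus
$$\log(\gamma/u_{\sigma+1})\le1/F_\sigma-\kappa_\sigma .$$
For $\sigma<\ell\le\tau$ we have $\Lambda_{\ell+1}/\Lambda_\ell=1+\xi_\ell/F_\ell$. Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
$$\log\frac{u_\ell}{u_{\ell+1}}\le\frac{\xi_\ell-\rho_\ell}{F_\ell}+\frac{\rho_\ell^2}{2F_\ell^2}-\kappa_\ell .$$
Within level $j$, the first terms sum to at most $W_j/z_j$, and the second terms to at most $1/z_j$. Each level from $j(\sigma)$ to $j(\tau)-1$ is closed by an epoch in $[\sigma,\tau]$. Adding these inequalities gives
$$\log\frac\gamma{u_{\tau+1}}\le\sum_{j=j(\sigma)}^{j(\tau)}\frac{W_j+2}{z_j}-\sum_{j=j(\sigma)}^{j(\tau)-1}\alpha(z_j)\le\alpha(z_{j(\tau)})+\sum_{j\le j(\tau)}\Xi_j .\qquad∎$$

### B.4 Proof of Theorem 1

There are at most $\lceil T/b\rceil\le L+1$ epochs, hence at most $L$ switches.

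Let $U=\gamma n=\mathrm{OPT}/b$. The claimed bound is $\mathrm{Reg}/b\le2\epsilon U+C\psi(U)$. It is trivial if $\epsilon\ge1/2$. It is also trivial if $U\le z_0$, because then $U\le44\,\psi(U)$. So assume $\epsilon<1/2$ and $U>z_0$.

Let $j^*$ be the largest $j$ with $z_j\le U$. For $z\le U$ we have $\psi(z)\le\psi(U)\sqrt{(z/U)(1+\log(U/z))}$. Also $z_0=44\,\psi(z_0)$. Therefore
$$H:=z_0+132\sum_{j\le j^*}\psi(z_j)=O(\psi(U)).$$
The number $H$ bounds the initial value of $F$ plus all boosts up to level $j^*$. Let $X=\sum_{\ell\le\tau}\rho_\ell$ and $\Xi=\sum_{j\le j^*}\Xi_j$.

If level $j^*$ is closed by the end of epoch $\tau$, then $X+H\ge z_{j^*+1}>U$.

Otherwise $j(\tau)\le j^*$ and $F_{\tau+1}\le X+H$. Lemmas 2 and 3, together with $F_{\tau+1}<4z_{j(\tau)}$, give
$$U(1-2\epsilon-\Xi)\le e^{\alpha(z_{j(\tau)})}F_{\tau+1}\le F_{\tau+1}+176\,\psi(z_{j(\tau)})\le X+H+176\,\psi(U).$$

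In both cases $X\ge U(1-2\epsilon-\Xi)-O(\psi(U))$. Since $U\le n$, we have
$$U\,\mathbb E\,\Xi=O(U^{3/2}/n)=O(\psi(U)).$$
Every request before epoch $\tau$ is filled, so the real revenue is at least $b(X-1)$. As $\psi(U)\ge1$, the bound follows. The last claim of the theorem uses $\mathrm{OPT}\le T$ and the monotonicity of $\psi$. ∎

### B.5 Proof of Lemma 4

Given $x$, choose a distribution $\pi$ on assortments with marginals $x$. Put $y(S)=\pi(S)(1+v(S))/m(x)$. The total mass is $A_0(x)/m(x)\le1$, and we add the remaining mass to $\emptyset$. The result is feasible in (1) and has value $R(x)/m(x)$. So $\mathrm{gap}(x)\ge0$.

Conversely, take an optimal $y$ in (1) and set
$$Z=\sum_S\frac{y(S)}{1+v(S)},\qquad x_i^*=\frac1Z\sum_{S\ni i}\frac{y(S)}{1+v(S)} .$$
Then $ZR(x^*)=\gamma$. Also $ZA_k(x^*)\le1$ for all $k$, with equality for $k=0$. So $\mathrm{gap}(x^*)=0$. ∎

### B.6 Proof of Lemma 5

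Write $p=p^j$, $q=q^j$, $n=n_j$, $\mu=\mu_{j+1}$ and $\varepsilon=M\mu$. Note that $1/T\le\mu\le\mu_j\le1$. The definitions of $p^1$ and of Replay give, on every sample path,
$$p^j_i\ge\mu_j/M\quad\text{for all }i\text{ and }j.\tag{4}$$

**Step 1: estimation error.** Fix a target $u$. The vectors $w_e$ and $x_e$ depend only on cycles $e'<e$. Hence $\hat R_e$ and $\hat A_e$ have conditional means $R(x_e)$ and $A(x_e)$.

Apply Lemma 7 with $f_i=x_{e,i}\,r(i)/q_i$ or $f_i=x_{e,i}\,g_k(i)/q_i$. By (2) and (4) we may take $\bar f=\beta M/(c\mu_j)$, so that $\eta\bar f(1+V)\le1/1000$. Moreover $\sum_iv_iq_if_i^2\le\beta\chi(x_e,p)/c^2$. So for $Y=\hat R_e$ or $Y=\hat A_{e,k}$,
$$\mathbb E_{e-1}\exp(\pm\eta Y)\le1\pm\eta\,\mathbb E_{e-1}Y+\eta^2s_e,\qquad s_e=18\beta M^2\big(1+\chi(x_e,p)\big).\tag{5}$$

Define the random quantities
$$\bar\lambda=\frac1n\sum_ew_e\cdot A(x_e),\qquad \mathcal E=\frac\Gamma{\eta n}+\frac\eta n\sum_es_e .$$
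By (5) and Ville's inequality, except with probability $(2K+4)e^{-\Gamma}$,
$$|\tilde R-R(\bar x)|\le\mathcal E,\qquad\|\tilde A-A(\bar x)\|_\infty\le\mathcal E.\tag{6}$$

Let $\Phi_e=\sum_k\exp(\eta\sum_{e'\le e}\hat A_{e',k})$. Averaging (5) over $k$ with weights $w_e$ gives
$$\mathbb E_{e-1}\Phi_e\le\Phi_{e-1}\exp\big(\eta\,w_e\cdot A(x_e)+\eta^2s_e\big).$$
We have $\Phi_0=K+1$ and $\log\Phi_n\ge\eta n\|\tilde A\|_\infty$. So, except with probability $(K+1)e^{-\Gamma}$,
$$\|\tilde A\|_\infty\le\bar\lambda+\mathcal E.\tag{7}$$
Assume from now on that (6) and (7) hold for all $T+1$ targets. This event has the probability stated in the lemma.

The function $\chi(\cdot,p)$ is linear. The bound on $\chi$ in the definition of a good pair holds for all $x$, and so it applies to the random point $\bar x$. By the choice of $\eta$ and $n$,
$$\mathcal E\le\frac\varepsilon2+\frac{18\mu}{1000M}\Big(24M^2+\frac{\mathrm{gap}(\bar x)}{\mu_j}\Big)\le\varepsilon+\frac{\mathrm{gap}(\bar x)}8.\tag{8}$$

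**Step 2: a comparison inequality.** Let $d_{e,i}=r(i)-u\,w_e\cdot g(i)$. For every $x\in[0,1]^N$,
$$\mu\,x_i/x_{e,i}\le\mu+d_{e,i}(x_{e,i}-x_i).$$
Indeed, if $d_{e,i}\ge-\mu$, then $x_{e,i}=1$ and the inequality reads $(\mu+d_{e,i})(1-x_i)\ge0$. Otherwise $x_{e,i}=-\mu/d_{e,i}$ and equality holds.

Multiply by $v_i$, sum over $i$, and average over $e$. Convexity of $t\mapsto1/t$ and the bound $w_e\cdot A(x)\le m(x)$ give
$$\mu\,\chi(x,\bar x)\le\mu V+R(\bar x)-u\bar\lambda+u\,m(x)-R(x).$$
By (6) and (7), $\bar\lambda\ge m(\bar x)-2\mathcal E$. Writing $\mathrm{gap}_u(x)=u\,m(x)-R(x)$, we obtain
$$\mu\,\chi(x,\bar x)+\mathrm{gap}_u(\bar x)\le\varepsilon+2\mathcal E+\mathrm{gap}_u(x)\quad\text{for all }x.\tag{9}$$

**Step 3: a target near $\gamma$ is accepted.** Let $u_0$ be the largest target not exceeding $\gamma$. Since $\gamma-u_0\le1/T\le\mu$,
$$\mathrm{gap}(x)\le\mathrm{gap}_u(x)+\varepsilon\quad\text{for all }x\text{ and all }u\ge u_0.\tag{10}$$
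Consider the replay with target $u_0$. Taking $x=x^*$ in (9) gives $\mathrm{gap}_{u_0}(\bar x)\le\varepsilon+2\mathcal E$. With (8) and (10), this yields $\mathcal E\le5\varepsilon/3$. By (6),
$$u_0\|\tilde A\|_\infty-\tilde R\le\varepsilon+4\mathcal E\le9\varepsilon .$$
So $u_0$ is accepted.

**Step 4: the returned pair is good.** Consider the replay with the largest accepted target $u$, so that $u\ge u_0$. Acceptance and (6) give $\mathrm{gap}_u(\bar x)\le9\varepsilon+2\mathcal E$. By (8) and (10), $\mathrm{gap}(\bar x)\le12\varepsilon+\mathrm{gap}(\bar x)/4$. Hence
$$\mathrm{gap}(\bar x)\le16\varepsilon,\qquad\mathcal E\le3\varepsilon,\qquad-\varepsilon\le\mathrm{gap}_u(\bar x)\le15\varepsilon .$$
Together with (6), this proves the first two conditions of a good pair.

Next, $(u-\gamma)\,m(\bar x)=\mathrm{gap}_u(\bar x)-\mathrm{gap}(\bar x)\le15\varepsilon$. Since $m(\bar x)\ge1$, we get $u-\gamma\le15\varepsilon$. So $\mathrm{gap}_u(x)\le\mathrm{gap}(x)+15M\varepsilon$ for all $x$. Now (9) gives
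$$\mu\,\chi(x,\bar x)\le8\varepsilon+15M\varepsilon+\mathrm{gap}(x)\le23M^2\mu+\mathrm{gap}(x),$$
which is the third condition. ∎

### B.7 Proof of Theorem 2

**Switches.** By (4), $p_i^j\ge\mu_*/M\ge T^{-1/2}$. So $q^j$ takes values in $\{1,\beta^{-1},\dots,\beta^{-s}\}$ with $s=\lceil\frac12\log_\beta T\rceil$. Epoch $j$ therefore uses at most $s+1\le2+\frac12\log_\beta T$ assortments, each during one interval of time. The final phase uses at most $h$ more, followed by $\emptyset$. This proves the bound on every sample path.

**The planned load and revenue.** The pair $(p^1,\tilde A^1)$ is $1$-good, and $\mu_1=1$. Consider the event that $(p^j,\tilde A^j)$ is $\mu_j$-good for all $j\le J+1$.

We have $\mu_{j+1}^2=\mu_j\mu_*$ and $\mu_j\ge\mu_*$. Also $\mu_{J+1}\le\mu_*T^{1/\log_2T}=2\mu_*$. For $j\le J$,
$$\nu_jM\mu_j\le\frac{8000\,\beta\,\Gamma M^3}{\mu_*}=\frac{T\mu_*}{8J},\qquad\text{and so}\qquad\sum_{j\le J}\nu_jM\le\frac T8 .$$
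The time coordinate of each $\tilde A^j$ is at least $1$. Hence $\sum_{j\le J+1}\nu_j\le T$ on every sample path. It follows that
$$\sum_{j\le J+1}\nu_jM\mu_j\le3Q.\tag{11}$$

On our event, $\|\tilde A^j\|_\infty\le4M$. So $\|\sum_{j\le J}\nu_j\tilde A^j\|_\infty\le T/2\le T-10Q$, and an admissible $\nu_{J+1}$ exists. By its maximality,
$$T-10Q-4M\le\Big\|\sum_{j\le J+1}\nu_j\tilde A^j\Big\|_\infty\le T-10Q .$$
Let $P=\sum_{j\le J+1}\nu_jA(p^j)$. Since the pairs are good and $M\le Q$, (11) gives
$$T-23Q\le\|P\|_\infty\le T-Q,\tag{12}$$
$$\sum_{j\le J+1}\nu_jR(p^j)\ge\gamma\sum_{j\le J+1}\nu_j\,m(p^j)-48Q\ge\gamma\|P\|_\infty-48Q\ge\mathrm{OPT}-71Q.\tag{13}$$

**Implementing the plan.** By (2), $x^\circ\in[0,1]^N$. Since $A$ is affine,
$$\sum_{j\le J}n_jA(q^j)+n^\circ A(x^\circ)=P .$$
The same identity with $R$ in place of $A$ gives the left side of (13).

The final phase uses at most $n^\circ$ cycles. It offers product $i$ in at most $n^\circ x_i^\circ$ of them, and in at least $n^\circ x_i^\circ-T2^{-h}-h$. Now sum the conditional means of all cycles, taken in sampling order. By (12), the sum for each load is at most $T-Q$. By (13) and $Mh\le Q$, the sum for the revenue is at least $\mathrm{OPT}-72Q-MT2^{-h}$.

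**Realized sales.** There are at most $T$ cycles. Let $Y$ be the revenue of a cycle, or one coordinate of its load. Lemma 7 with $\bar f=1/c$ gives, conditionally on the past,
$$\mathbb E\exp\big(\theta(Y-\mathbb EY)\big)\le\exp(18M^2\theta^2)\quad\text{for }|\theta|\le\frac1{4M}.$$
Take $|\theta|=\sqrt{\Gamma/T}/(4M)$, which is allowed because $\mu_*\le1$. Consider the upward deviations of the $K+1$ total loads and the downward deviation of the total revenue. Except with probability $(K+2)e^{-\Gamma}$, each is at most $9M\sqrt{\Gamma T}<Q$.

When all these events hold, every total load, including time, is below $T$. The real run then completes the whole schedule and earns at least $\mathrm{OPT}-73Q-MT2^{-h}$. By Lemma 5, the total failure probability is at most
$$\big[J(T+1)(3K+5)+K+2\big]e^{-\Gamma}\le1/T .$$
Hence $\mathrm{Reg}\le73Q+MT2^{-h}+1$. Substituting the value of $Q$ completes the proof. ∎

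## Appendix C: Proofs of the Lower Bounds

In all three instances $r(i)=1$ for every product. Let $X_i$ be the number of units of product $i$ sold. The revenue is $X_\Sigma=\sum_iX_i$.

### C.1 Proof of Theorem 3(a)

The instance uses complementary pairs on a hypercube, as in Agrawal, Wang and Ye (2014). The products are the pairs $(j,s)\in\{1,\dots,d\}\times\{0,1\}$. The resources are the strings $\sigma\in\{0,1\}^d$. Product $(j,s)$ uses one unit of each resource $\sigma$ with $\sigma_j=s$. The weights are equal, with $V/(1+V)=2B/T$. So $V\le1$, and $\pi_0:=\varphi(0,\mathcal N)=1-2B/T\ge1/2$.

The inventory constraints say exactly that $\sum_j\max_sX_{js}\le B$. Offering all products is feasible in (1) and gives $\mathrm{OPT}\ge2B$. Adding the constraints of two complementary strings gives $\mathrm{OPT}\le2B$.

Generate all choices from one tape, and offer $\emptyset$ in any periods left after the season ends. The number $\Theta\ge T$ of entries read is an integrable stopping time. At most $T-X_\Sigma$ of these entries are zeros. Wald's identity gives
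$$\pi_0\,\mathbb E\Theta\le T-2B+\mathrm{Reg}=\pi_0T+\mathrm{Reg}.$$
Let $Y$ count the nonzero entries read after position $T$. Then $\mathbb EY=(1-\pi_0)(\mathbb E\Theta-T)\le\mathrm{Reg}$.

Let $Z_{js}$ count the entries $(j,s)$ among the first $T$. We have
$$X_\Sigma\le B+\sum_j\min_sX_{js}\le B+\sum_j\min_sZ_{js}+Y .$$
Put $W=Z_{10}-Z_{11}$, so that $\mathbb E\min_sZ_{js}=B/d-\frac12\mathbb E|W|$. Taking expectations above gives $2\,\mathrm{Reg}\ge\frac d2\,\mathbb E|W|$.

The variable $W$ is a sum of independent symmetric $\{0,\pm1\}$ variables. Its variance is $\omega=2B/d\ge1$, and $\mathbb EW^4\le\omega+3\omega^2\le4\omega^2$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt\omega}2 .$$
Thus $\mathrm{Reg}\ge\sqrt{2dB}/8\ge\sqrt{dB}/6$, which is the stated bound. ∎

### C.2 Proof of Theorem 3(b)

We adapt the Hadamard example for sparse convex combinations (Mirrokni et al., 2017). Let $N$ be the power of two with $2(L+1)\le N<4(L+1)$. Let $H$ be an $N\times N$ Hadamard matrix whose first row is all ones. For each other row $k$, create two resources with inventory $T/2$. Product $i$ consumes $(1+H_{ki})/2$ of the first and $(1-H_{ki})/2$ of the second. Let $v_i=\omega^i$ for a large $\omega$.

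The uniform distribution on singletons is feasible in (1), so $\mathrm{OPT}\ge T(1-1/\omega)$. The inventory constraints say that $X_\Sigma+|(HX)_k|\le T$ for all $k\ge2$.

Except with probability $T/(\omega-1)$, every purchase is of the highest-indexed product on offer. In that case at most $L+1$ distinct products are sold, and
$$\sum_{k\ge2}(HX)_k^2=N\|X\|_2^2-X_\Sigma^2\ge\Big(\frac N{L+1}-1\Big)X_\Sigma^2\ge X_\Sigma^2 .$$
Some $k\ge2$ then has $|(HX)_k|\ge X_\Sigma/\sqrt N$. It follows that
$$T-X_\Sigma\ge\frac T{\sqrt N+1}\ge\frac T{3\sqrt{L+1}} .$$
Taking $\omega$ large enough, depending only on $T$ and $L$, proves the claim. ∎

### C.3 Proof of Theorem 3(c)

Let $d=L+1$, $N=d(d+1)$ and $\zeta=2^{-d}/(32N(d+1))$.

**A sales vector that is hard to approximate.** We claim that some $s\in[\frac1{4N},\frac1{2N}]^N$ has $\ell_\infty$-distance greater than $\zeta$ from every subspace spanned by at most $d$ vectors of $\{0,1\}^N$.

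Fix one such subspace, of dimension $d'\le d$. In a basis matrix, choose $d'$ rows whose determinant is largest in absolute value. By Cramer's rule, each other coordinate is, on the subspace, a fixed linear combination of the chosen coordinates with coefficients in $[-1,1]$.

Suppose $s$ is within $\zeta$ of the subspace. Then each other coordinate of $s$ lies in an interval of length $2(d+1)\zeta$ determined by its chosen coordinates. For $s$ uniform in the cube, this has probability at most
$$\big(8N(d+1)\zeta\big)^{N-d}=2^{-(d+2)d^2}.$$
There are at most $2^{Nd}=2^{(d+1)d^2}$ subspaces. A union bound proves the claim.

**The instance.** Let $s_\Sigma=\sum_is_i\in[\frac14,\frac12]$. Take $K=N$ and
$$v_i=\frac1N,\qquad a(i,k)=\frac{1+\mathbf 1\{i=k\}}2,\qquad c(k)=\frac{s_\Sigma+s_k}2\ge\frac18 .$$
The point $x_i=Ns_i/(1-s_\Sigma)$ lies in $[0,1]^N$ and has $R(x)/m(x)=s_\Sigma$. By Lemma 4, $\mathrm{OPT}\ge Ts_\Sigma$.

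Let $\Delta=Ts_\Sigma-X_\Sigma$. The inventory constraints say that $X_k-Ts_k\le\Delta$ for every $k$. These $N$ differences sum to $-\Delta$. Hence $\Delta\ge0$ and $\|X-Ts\|_\infty\le N\Delta$.

Let $\bar X_i=\sum_t\varphi(i,S_t)\mathbf 1\{i\in S_t\}$, summing over the periods of the season. The weights are equal and at most $d$ assortments are used. So $\bar X$ lies in the span of at most $d$ binary vectors, and $\|\bar X-Ts\|_\infty>T\zeta$.

Up to one refused request, $X-\bar X$ is a sum of at most $T$ martingale differences, each with expected squared Euclidean norm at most $1$. Thus $\mathbb E\|X-\bar X\|_\infty\le\sqrt T+1$. We conclude that
$$\mathrm{Reg}\ge\mathbb E\Delta\ge\frac{T\zeta-\sqrt T-1}N\ge\frac{T\,2^{-L}}{64(L+2)^5}-\sqrt T .\qquad∎$$

### C.4 Proof of Corollary 1

Adding unused resources shows that $\mathcal R$ is nondecreasing in $K$.

Part 1 follows from Theorem 1 with $b=1$, and from Theorem 3(a) with $B=T/4$ and $d=\lfloor\log_2K\rfloor$. Part 2 follows from Theorem 1, since $b\le2T/(L+1)$, and from Theorem 3(b).

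For the upper bound in part 3, take $\log_2\beta=\sqrt{J\log_2T}$. Then $\beta=T^{o(1)}$ and
$$L_0:=J\big(2+\tfrac12\log_\beta T\big)=o(\log T).$$
If $L\ge L_0$, apply Theorem 2 with $h=\lfloor\min\{L-L_0,\log_2T\}\rfloor$. If $L<L_0$, use $\mathrm{Reg}\le T\le T2^{-L}2^{L_0}$.

For the lower bound in part 3, Theorem 3(a) gives $\mathcal R\ge\sqrt T/12$. This suffices when $L>\log_2T$. When $L\le\log_2T$, we have $K\ge(L+1)(L+2)$. Theorem 3(c) then gives
$$13\,\mathcal R\ge\mathcal R+\sqrt T\ge\frac{T2^{-L}}{64(2+\log_2T)^5}.\qquad∎$$
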